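# Quantum memory for rare-switching tracking: a sharp logarithmic law for the nearly-Bayes dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric binary Markov signal with switching probability $r$ is observed through a binary symmetric channel with log-likelihood ratios $\pm a$. Petkov proved that coming within a factor $1+\epsilon$ of the Bayes error takes $(2/a)\log(1/r)$ classical states, as $r\downarrow0$ and then $\epsilon\downarrow0$. We find the corresponding coefficient for a noiseless quantum memory, measured by its Hilbert-space dimension. With $r\downarrow0$ taken first, it is
$$(1+o(1))\min\{2/a,\ \pi^{-2}\log(1/\epsilon)\}$$
as $\epsilon\downarrow0$, uniformly in the channel. Thus the classical limit survives for every fixed channel, although the quantum saving at any fixed tolerance is unbounded for weak signals. The constant $\pi^{-2}$ is not special to binary observations. For each symmetric channel whose log-likelihood ratio has a density and a finite third moment, including the Gaussian channel, the coefficient is $\pi^{-2}\log(1/\epsilon)+O(1)$. The converses allow arbitrary time-homogeneous quantum updates. In the constructions, the decision can be read at every step without disturbance.

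**Mathematics Subject Classification (2020).** Primary 62M20; Secondary 81P45, 68Q45, 30J10.

**Keywords.** finite-memory inference; rare transitions; quantum automata; dimension bounds; Blaschke products.

## 1 Introduction and results

A tracker for a signal that switches with small probability $r$ must represent log-odds over a range of length about $2\log(1/r)$. If each observation changes the log-odds by $\pm a$, a counter does so with about $(2/a)\log(1/r)$ states. Petkov [1] proved that no classical controller improves this coefficient in the nearly-Bayes limit, and that none goes below $1/a$ at any fixed tolerance. We determine how far the nearly-Bayes coefficient can be lowered when the observations remain classical but the memory is quantum.

**Related work on quantum finite memory.** The classical theory starts with Hellman and Cover [2]. Aaronson and Drucker [3] showed that its state lower bound fails for quantum automata. One qubit, rotated by the observations and measured at a random time, distinguishes arbitrarily close coin biases with constant advantage. Kindler and O'Donnell [4] showed that no single quantum automaton separates a fair coin from all biased coins, even in the limit. Dimension advantages are also known for timekeeping [5] and for online sequence classification [6]. Those works do not address the dimension needed to use noisy observations with nearly full efficiency. Our witness borrows the analog counter and random measurement times from [3], and the use of a wave packet on finitely many levels from [5].

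### 1.1 Model and conventions

The hidden sign $S_t\in\{+,-\}$ is stationary and flips with probability $r$ at each step. Given the signs, the observations are independent, with distinct, mutually absolutely continuous laws $P_+,P_-$. Put $\ell=\log(dP_+/dP_-)$, and let $Z$ have the law of $\ell$ under $P_+$.

Throughout, the channel is *symmetric*, meaning that $-\ell$ under $P_-$ also has the law of $Z$, and $\mathbb E|Z|^3<\infty$. Note that $\mathbb Ee^{-Z}=1$. Write
$$D=\mathbb EZ>0,\qquad \varphi(\xi)=\mathbb Ee^{i\xi Z},\qquad L=\log(1/r).$$
For the binary symmetric channel (BSC) of error $\eta\in(0,1/2)$, put $p=1-\eta$, $q=\eta$ and $a=\log(p/q)$. Then $Z$ equals $a$ or $-a$ with probabilities $p,q$.

We use the classical asymptotics of the causal Bayes error,
$$e_B\sim rL/D\qquad(r\downarrow0). \tag{1}$$
See [7, Theorem 1], or [1, Proposition 7] for the BSC.

A *quantum controller of dimension $m$* is a measurable family of completely positive trace-preserving maps $\Phi_o$ on $m\times m$ matrices, together with a measurement $E_\pm\ge0$, $E_++E_-=I$. On observing $o$, it applies $\Phi_o$. Put $\Psi_s=\int\Phi_o\,P_s(do)$. A *stationary pair* consists of density matrices $\rho_\pm$ with
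$$\rho_s=\Psi_s\big((1-r)\rho_s+r\rho_{-s}\big). \tag{2}$$
These are the memory states given the current sign, and such a pair always exists. Its error is
$$e=\tfrac12\left(\operatorname{tr}\rho_+E_-+\operatorname{tr}\rho_-E_+\right).$$
The dimension includes all classical registers, and there is no external clock. The controllers of [1] are the diagonal case.

Let $m^{\mathrm Q}_\epsilon$ be the least dimension in which some controller and stationary pair have $e\le(1+\epsilon)e_B$. Define
$$\underline M(\epsilon)=\liminf_{r\downarrow0}\frac{m^{\mathrm Q}_\epsilon}{L},\qquad \overline M(\epsilon)=\limsup_{r\downarrow0}\frac{m^{\mathrm Q}_\epsilon}{L}.$$
Logarithms are natural, and $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$.

**Theorem 1 (Nearly-Bayes dimension coefficient).** *For the BSC, as $\epsilon\downarrow0$, both $\underline M(\epsilon)$ and $\overline M(\epsilon)$ equal*
$$(1+o(1))\min\left\{\frac2a,\ \frac1{\pi^2}\log\frac1\epsilon\right\},$$
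*uniformly over $\eta\in(0,1/2)$.*

For fixed $\eta$, this extends [1, Theorem 1] to quantum memory. For small $a$, the coefficient approaches $2/a$ only when $\epsilon\le\exp(-(2\pi^2-o(1))/a)$. The uniformity concerns the outer limit: $r$ always tends to zero first.

The second result treats other channels. For $M>0$ put
$$\Delta(M)=4\pi\sum_{j=1,3,5,\dots}\frac1{\sinh(j\pi^2M)}.$$
Then $\Delta(M)\sim8\pi e^{-\pi^2M}$ as $M\to\infty$.

**Theorem 2 (Universality of the constant).** *Fix a symmetric channel with $\mathbb E|Z|^3<\infty$.*

*(i) If $\Delta(M)<D$, there are controllers of dimension $(M+o(1))L$ and error at most $(1+o(1))rL/(D-\Delta(M))$. Consequently, as $\epsilon\downarrow0$,*
$$\overline M(\epsilon)\le\frac1{\pi^2}\log\frac{8\pi}{D\epsilon}+o(1).$$

*(ii) If $Z$ has a density, both $\underline M(\epsilon)$ and $\overline M(\epsilon)$ equal $\pi^{-2}\log(1/\epsilon)+O(1)$ as $\epsilon\downarrow0$.*

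*(iii) If $\inf_{1\le\xi\le\Omega}|1-\varphi(\xi)|=e^{-o(\Omega)}$ as $\Omega\to\infty$, both are asymptotic to $\pi^{-2}\log(1/\epsilon)$.*

*(iv) If $Z\in h\mathbb Z$ almost surely, with $h>0$ maximal, both tend to $2/h$.*

*If the channel has finitely many outputs and rational transition probabilities, then (iii) or (iv) applies.*

For example, on the BSC with $\eta=0.4$ we have $D\approx0.0811$ and $\Delta(1)\approx0.0013$. Dimension $(1+o(1))L$ therefore comes within $2\%$ of the Bayes error. The bound in [1, Section 5] requires more than $3.6L$ classical states at that tolerance.

The third result concerns fixed tolerances on the BSC. Let $b_\epsilon\in(a,2a)$ solve
$$b_\epsilon(pe^{a-b_\epsilon}-q)=D/(1+\epsilon).$$
By [1, Theorems 2 and 3], $2/b_\epsilon$ is the exact coefficient for symmetric sign-decoded counters. It is also exact for all classical controllers when $\epsilon$ exceeds a channel threshold.

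**Theorem 3 (Fixed-tolerance improvement).** *For the BSC and every $\eta\in(0,1/2)$:*

*(i) $\overline M(\epsilon)<2/b_\epsilon$ for every $\epsilon>0$;*

*(ii) for $0<\epsilon\le e^{-1}$, with an absolute constant $C$,*
$$\overline M(\epsilon)\le\frac1{\pi^2}\left(\log\frac1\epsilon+2\log\log\frac1\epsilon\right)+C.$$

The classical coefficient is at least $1/a$ [1, Proposition 12]. Hence, at every fixed tolerance, its ratio to the quantum coefficient diverges as $\eta\to1/2$.

The converse adapts the posterior covers of [1]. A quantum memory still supplies only $m$ centers, but the covering kernel is now analytic in a strip. The witness stores log-odds as the position of a wave packet on a lattice, and shifts it by fractions of the spacing. Both arguments lead to bounded analytic functions on a strip, and both produce the error $e^{-\pi^2M}$.

## 2 Posterior-covering converse for quantum memory

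Let $\sigma(x)=(1+e^{-x})^{-1}$ and
$$k(x)=\mathbb E\,\sigma(x+Z)-\sigma(x)=\mathbb E\int_0^Z\sigma'(x+u)\,du.$$
Jensen's inequality in the variable $e^{-Z}$ gives $k\ge0$. Also $k(x)\le1-\sigma(x)\le e^{-x}$. Since $\widehat{\sigma'}(\xi)=\pi\xi/\sinh\pi\xi$,
$$\hat k(\xi)=\frac{\varphi(\xi)-1}{i\xi}\cdot\frac{\pi\xi}{\sinh\pi\xi},\qquad\int k=D. \tag{3}$$

**Lemma 4 (Quantum covering inequality).** *Fix the channel and $\epsilon>0$. As $r\downarrow0$, consider controllers of dimension $m=m(r)$ with stationary error $e\le(1+\epsilon)e_B$. There are positive measures $\mu$, each supported on at most $m/2$ points, such that*
$$D\mu(\mathbb R)\ge(1-o(1))L,\qquad\|k*\mu-\mathbf 1_{[0,L]}\|_1\le(2\epsilon+o(1))L. \tag{4}$$

The decomposition in the proof is Matsumoto's minimal reverse test [8]. The functional is the trace of the parallel sum [9], and its monotonicity is proved by the standard variational method, as in [10].

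*Proof.* **Centers.** Put $\rho=\rho_++\rho_-$. Diagonalize $\rho^{-1/2}\rho_+\rho^{-1/2}$ on the support of $\rho$, and apply $\rho^{1/2}$ to the eigenvectors. This gives at most $m$ linearly independent unit vectors $\psi_j$ and probability vectors $\alpha,\beta$, with $\alpha_j+\beta_j>0$, such that
$$\rho_+=\sum_j\alpha_j\psi_j\psi_j^*,\qquad\rho_-=\sum_j\beta_j\psi_j\psi_j^*.$$
Substitution in the definition of $e$ gives $\sum_j\min(\alpha_j,\beta_j)\le2e$.

The predicted states $\nu_s=(1-r)\rho_s+r\rho_{-s}$ have the same form, with positive weights
$$\alpha_j'=(1-r)\alpha_j+r\beta_j,\qquad\beta_j'=(1-r)\beta_j+r\alpha_j.$$
Set $z_j=\log(\alpha'_j/\beta'_j)$. We have
$$\sum_j\min(\alpha_j',\beta_j')\le2(e+r). \tag{5}$$

**Contraction and observation gain.** For matrices $A,B\ge0$ define
$$\mathcal P(A,B)=\inf_X\left\{\operatorname{tr}AX^*X+\operatorname{tr}B(I-X)^*(I-X)\right\},$$
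where $X$ ranges over all $m\times m$ matrices. As an infimum of linear functionals, $\mathcal P$ is superadditive, also under integration.

The adjoint of $\Phi_o$ is unital and satisfies the Schwarz inequality $\Phi_o^*(X^*X)\ge\Phi_o^*(X)^*\Phi_o^*(X)$. Applying it to $X$ and $I-X$ gives $\mathcal P(\Phi_oA,\Phi_oB)\ge\mathcal P(A,B)$. Since $dP_-=e^{-\ell}dP_+$, equation (2) yields
$$\mathcal P(\rho_+,t\rho_-)\ge\mathbb E\,\mathcal P(\nu_+,te^{-Z}\nu_-)\qquad(t>0). \tag{6}$$

By linear independence, the vectors $X\psi_j$ can be chosen separately. Minimizing $\alpha_j\|X\psi_j\|^2+t\beta_j\|\psi_j-X\psi_j\|^2$ gives
$$\mathcal P(\rho_+,t\rho_-)=\sum_jG(\alpha_j,\beta_j),\qquad G(\alpha,\beta)=\frac{t\alpha\beta}{\alpha+t\beta}.$$
The same calculation applies to the right side of (6). With $t=e^{-x}$,
$$G(\alpha'_j,e^{-Z}\beta_j')=\alpha_j'\big(1-\sigma(x+z_j+Z)\big).$$
Thus (6) becomes
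$$\sum_j\alpha_j'k(x+z_j)\ge\sum_j\big[G(\alpha_j',\beta_j')-G(\alpha_j,\beta_j)\big]. \tag{7}$$

**Switching loss.** The function $G$ is nondecreasing and homogeneous of degree one. Hence $G(\alpha',\beta')\ge(1-r)G(\alpha+r\beta,\beta)$. Moreover,
$$\begin{aligned}
G(\alpha+r\beta,\beta)-G(\alpha,\beta)&=\frac{r\beta\,(t\beta)^2}{(\alpha+t\beta)(\alpha+t\beta+r\beta)}\\
&\ge\frac{r\beta}{1+r/t}\left(1-\frac{\alpha}{\alpha+t\beta}\right)^2
\ge\frac{r}{1+r/t}\left(\beta-\frac{2G(\alpha,\beta)}t\right).
\end{aligned}$$
For $t\le1$ we have $\sum_jG(\alpha_j,\beta_j)\le2e$. The right side of (7) is therefore at least
$$r\left[\frac{(1-r)(1-4e/t)}{1+r/t}-2e\right].$$
By (1), $e=O(rL)$. The last expression is $r(1-O(1/L))$, uniformly for $rL^2\le t\le L^{-2}$.

**Two covers.** By (5) and $k(x)\le e^{-x}$, the indices with $z_j\ge0$ contribute at most $2t(e+r)=O(r/L)$ to the left side of (7). Define
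$$\mu_+=\frac1r\sum_{z_j<0}\alpha_j'\delta_{-z_j},\qquad\mu_-=\frac1r\sum_{z_j>0}\beta_j'\delta_{z_j}.$$
We have shown that $k*\mu_+\ge1-O(1/L)$ on $[2\log L,L-2\log L]$. Exchanging the signs gives the same bound for $\mu_-$.

Each cover thus has area at least $(1-o(1))L$. By (1) and (5), their combined area is at most $2(1+\epsilon+o(1))L$. Finally,
$$\|k*\mu_\pm-\mathbf 1_{[0,L]}\|_1=D\mu_\pm(\mathbb R)-L+2\int_0^L(1-k*\mu_\pm)_+.$$
So both measures satisfy (4). Together they have at most $m$ atoms, and we take the one with fewer. □

## 3 Two certificates for the number of centers

For any fixed $g\in L^1(\mathbb R)$ with $\int g=1$, dominated convergence gives
$$\|g*\mathbf 1_{[0,L]}-\mathbf 1_{[0,L]}\|_1\le2\int|g(x)|\min(|x|,L)\,dx=o(L). \tag{8}$$

The first certificate uses positivity of the Fejér kernel, as in classical power-sum inequalities [11, Chapter 5]. Put
$$F_\Omega(x)=\frac{\Omega}{2\pi}\left(\frac{\sin(\Omega x/2)}{\Omega x/2}\right)^2,\qquad\hat F_\Omega(\xi)=\left(1-\frac{|\xi|}\Omega\right)_+.$$
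We need the Carlson–Beurling inequality $\|g\|_1^2\le\|\hat g\|_2\|\hat g'\|_2$. It follows from Cauchy–Schwarz with weight $c^2+x^2$, optimization in $c$, and Plancherel's theorem. For $A\in C^1[-\Omega,\Omega]$ it gives
$$\hat g=\hat F_\Omega A\quad\Longrightarrow\quad\|g\|_1\le\sqrt2\sup_{|\xi|\le\Omega}\big(|A(\xi)|+\Omega|A'(\xi)|\big). \tag{9}$$

**Lemma 5 (Band-limited certificate).** *Suppose $\hat k$ has no zero in $[-\Omega,\Omega]$. Let $N(\Omega)=\|g\|_1$, where $\hat g=D\hat F_\Omega/\hat k$. Then $N(\Omega)<\infty$, and for $0<\delta<1$,*
$$\underline M(\epsilon)\ge\frac\Omega\pi\left(1-\delta^2-\frac{4\pi\epsilon N(\Omega)}\delta\right).$$

*Proof.* The function $\hat k$ is $C^1$ because $\mathbb EZ^2<\infty$, so (9) gives finiteness. We have $g*k=DF_\Omega$ and $\int g=1$. For the measure of Lemma 4, (4) and (8) imply
$$\|DF_\Omega*\mu-\mathbf 1_{[0,L]}\|_1\le(2\epsilon N(\Omega)+o(1))L.$$
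Let $U$ be the union of the intervals $[y,y+\delta/\Omega]$ over the atoms $y$ of $\mu$. Its length is at most $m\delta/(2\Omega)$. Since $F_\Omega\ge0$,
$$D\mu(\mathbb R)\int_0^{\delta/\Omega}F_\Omega\le\int_UDF_\Omega*\mu\le\frac{m\delta}{2\Omega}+(2\epsilon N(\Omega)+o(1))L.$$
The integral on the left is at least $\delta(1-\delta^2)/(2\pi)$. Apply the first bound in (4) and divide by $\delta L/(2\Omega)$. □

The second certificate is a squared Blaschke product vanishing at the centers. Such products are standard in lower bounds for quadrature of analytic functions; see [12].

**Lemma 6 (Analytic certificate).** *If $Z$ has a density, there is a constant $C$, depending only on the channel, such that $\underline M(\epsilon)\ge\pi^{-2}\log(1/\epsilon)-C$ for all $\epsilon>0$.*

*Proof.* **The test function.** Take $\mu$ from Lemma 4, with atoms $y_1,\dots,y_n$, where $n\le m/2$. Put
$$B(x)=\prod_{j=1}^n\tanh^2\frac{x-y_j}4.$$
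This function is holomorphic near the strip $|\operatorname{Im}x|\le\pi$. On that strip $|B|\le1$, and $B-1$ decays exponentially at both ends. Since $\int_{\mathbb R}\log\tanh^2(x/4)\,dx=-2\pi^2$, Jensen's inequality gives
$$\frac1L\int_0^LB\ge e^{-2\pi^2n/L}\ge e^{-\pi^2m/L}. \tag{10}$$

**Deconvolution.** Set
$$u(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\big(B(x+iy)-1\big)\,dy.$$
Then $|u|\le2$. Also $u'(x)=[B(x+i\pi)-B(x-i\pi)]/(2\pi i)$, so $|u'|\le1$. Both functions are integrable, and a contour shift gives
$$\hat u(\xi)=\frac{\sinh\pi\xi}{\pi\xi}\,\widehat{(B-1)}(\xi).$$

Consider
$$\frac{(1+i\xi)(1-\varphi(-\xi))}{i\xi}=1-\varphi(-\xi)+\mathbb E\int_0^Ze^{-i\xi y}\,dy.$$
Because $Z$ has a density, this is $1$ plus the Fourier transform of an integrable function. It equals $D$ at zero and has no real zeros. Wiener's lemma states that the reciprocal of such a function is the Fourier transform of a finite measure. Call that measure $\omega$; it depends only on the channel.

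Put $v=1/D+\omega*(u+u')$. Then $\|v\|_\infty\le C_0:=1/D+3\|\omega\|$. The constant term of $v$ integrates to $1$ against $k$. Comparing Fourier transforms of the remaining terms by (3) gives
$$\int k(x-y)v(x)\,dx=B(y)\qquad\text{for every real }y.$$

**Testing the cover.** The function $B$ vanishes on the support of $\mu$. Hence, by (4) and (8),
$$\frac1D\int_0^LB=\int v\cdot\big(D^{-1}k*\mathbf 1_{[0,L]}-k*\mu\big)\le C_0(2\epsilon+o(1))L.$$
With (10), this gives $e^{-\pi^2\underline M(\epsilon)}\le2C_0D\epsilon$. □

## 4 A wave-packet witness with a classical decision

Let $\Sigma=\{w:0<\operatorname{Im}w<1/2\}$. A *symbol family of spacing $b>0$* is a measurable family of bounded holomorphic functions $f_z$ on $\Sigma$, indexed by the possible values of $\pm Z$. Each has period $2\pi/b$. Their boundary values must satisfy, for almost every real $x$,
$$|f_z(x)|\le1, \tag{S1}$$
$$\mathbb E\,|f_{-Z}(x+i/2)|^2\le1, \tag{S2}$$
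$$|f_z(x)-e^{-iv(z)x}|\le Cx^2. \tag{S3}$$
Here $C$ is independent of $z$, and $v$ is real with $\mathbb Ev(Z)^2<\infty$. The *speed* of the family is $V=\mathbb Ev(Z)$.

The three conditions will ensure, respectively, a valid quantum update, rare false alarms, and motion of the packet by $v(z)$.

**Proposition 7.** *A symbol family of spacing $b$ and speed $V>0$ yields controllers with*
$$m=(2/b+o(1))L,\qquad e\le(1+o(1))\,rL/V$$
*for every stationary pair. Their decision is stored in a classical bit. In particular, $\overline M(\epsilon)\le2/b$ whenever $D/V<1+\epsilon$.*

*Proof.* Constants may depend on the channel and on the family.

**Shift operators.** Expand $f_z(w)=\sum_nc_{z,n}e^{-ibnw}$, and let $A_z$ be convolution with $(c_{z,n})$ on $\ell^2(\mathbb Z)$. It multiplies $\tilde u(w)=\sum_ju_je^{-ibjw}$ by $f_z$. Put $\|u\|_*^2=\sum_je^{bj}|u_j|^2$. For finitely supported $u$, Parseval's identity on the two edges of $\Sigma$ gives
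$$\|A_zu\|\le\|u\|,\qquad\mathbb E\|A_{-Z}u\|_*^2\le\|u\|_*^2. \tag{11}$$

Fix a smooth function $g$ supported in $[-1,1]$, with $\|g\|_2=1$. Put $W=L^{2/3}$ and define packets
$$u^{(y)}_j=W^{-1/2}g\left(\frac{j-y/b}{W}\right),\qquad y\in\mathbb R.$$
Their norms are $1+O(1/W)$. Poisson summation gives
$$\tilde u^{(y)}(x)=W^{1/2}\hat g(Wbx)e^{-iyx}+O(W^{-2}),$$
uniformly in $y$ and $|x|\le\pi/b$. Since $\int W|\hat g(Wbx)|^2x^4dx=O(W^{-4})$, conditions (S1) and (S3) imply
$$\|A_zu^{(y)}-u^{(y+v(z))}\|=O(W^{-2}), \tag{12}$$
uniformly in $y$ and $z$.

**The controller.** Set
$$n_0=\lceil\sqrt L\rceil,\qquad T=L\log L,\qquad J=\mathbb Z\cap[-L^{5/6},\,L/b+L^{5/6}].$$
The memory is $\mathbb C^2\otimes(\mathbb C^{n_0}\oplus\mathbb C^J)$, of dimension $(2/b+o(1))L$. The first factor holds the decision $d\in\{+,-\}$. The two summands are a waiting mode and a testing mode. Each update begins by measuring the decision, the mode and, when waiting, the basis state of $\mathbb C^{n_0}$. These labels are therefore classical. On observing $o$, put $z=-d\,\ell(o)$.

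In waiting mode, add $\operatorname{sign}z$ to a counter in $\{0,\dots,n_0-1\}$, suppressing moves below zero. When it would reach $n_0$, launch a test in the state $u^{(0)}/\|u^{(0)}\|$.

In testing mode, perform these operations in order, stopping if the test ends.

1. Let $K_z$ be the compression of $A_z$ to $\mathbb C^J$. Apply the instrument with Kraus operators $K_z$ and $(I-K_z^*K_z)^{1/2}$. The second outcome rejects.
2. With probability $L^{-3/4}$, measure the projection onto the sites $j\ge L/b+W$. A positive outcome accepts.
3. With probability $1/T$, reject.

An ended test returns to waiting mode with counter zero. Acceptance also flips $d$. By operation 3, the mean remaining duration of a test is at most $T$ from any state.

**A fresh test when the decision is correct.** Hold the hidden sign fixed at $d$, so that $z$ has the law of $-Z$. Given the observations and coins, let $u_t$ be the unnormalized vector on the branch where the test is still running. Let $\pi_t$ be the conditional probability of acceptance by time $t$.

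Coordinate projections do not increase $\|\cdot\|_*$, and accepted amplitude lies on sites of weight at least $e^{L+bW}$. Hence (11) makes $\|u_t\|_*^2+e^{L+bW}\pi_t$ a supermartingale. Its initial value is at most $e^{bW}$. The test therefore accepts with probability at most $r$.

**A fresh test when the decision is wrong.** Now the inputs $z_1,z_2,\dots$ are independent copies of $Z$. Omit operation 3 for the moment. Put $Y_t=\sum_{i\le t}v(z_i)$ and $t_1=\lceil L/V+L^{4/5}\rceil$. Fix $C_1>(1+2b)/V$. With probability $1-O(L^{-1/12})$, all of the following hold:

- $|Y_t-Vt|\le W$ for $t\le t_1$, by Kolmogorov's inequality;
- operation 2 schedules no measurement at times $|t-L/V|\le C_1W$;
- it schedules at least one in $(L/V+C_1W,t_1]$.

On this event, $u^{(Y_t)}$ is supported in $J$ up to time $t_1$. It lies entirely below the acceptance threshold at the measurements before the excluded interval. It lies entirely in the accepting sites at the first measurement after that interval.

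All operators along this accepting branch are contractions, so the errors in (12) at most add. The branch vector differs from $u^{(Y_t)}$ by $O(t_1W^{-2}+W^{-1})=O(L^{-1/3})$. Thus the test accepts by time $t_1$ with probability $1-O(L^{-1/12})$.

Restoring operation 3 lowers this probability by at most $t_1/T=o(1)$. The mean duration is at most $t_1+O(L^{-1/12})T=L/V+o(L)$.

**The waiting counter.** Put $p_0=\Pr(Z>0)$ and $q_0=\Pr(Z<0)$. Symmetry gives $q_0=\mathbb E[e^{-Z};Z>0]<p_0$. With a wrong decision, the counter launches a test in mean time at most $n_0/(p_0-q_0)$. Repeating failed tests, a wrong decision is therefore corrected from any waiting state in mean time at most
$$T_1=(1+o(1))L/V.$$
With a correct decision, gambler's ruin shows that an excursion from zero launches a test with probability at most $\gamma=(q_0/p_0)^{n_0-1}$.

**Stationary error.** Iterating (2) gives the quantum form of the last-switch identity of [1, Proposition 22]:
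$$\rho_s=r\sum_{t\ge1}(1-r)^{t-1}\Psi_s^t(\rho_{-s}).$$
So the probability of a classical label under $\rho_s$ is $r$ times its mean discounted occupation in a run started from $\rho_{-s}$ with the sign held at $s$. Let $\tau$ be the larger of the probabilities of testing mode under $\rho_+$ and $\rho_-$.

This run first reaches a waiting state with correct decision in mean time at most $T_1+\tau T$. After that time, the mean discounted number of tests launched with a correct decision is at most $1+\gamma/r$. The term $1$ covers the counter excursion already under way, and at most one new excursion starts per step.

Each such test leads to a mean of at most $T+T_1$ steps before the controller is again waiting with a correct decision. A mean of at most $rT_1$ of those steps have a wrong decision. Therefore
$$\tau\le(2r+\gamma)(T+T_1),\qquad e\le r(T_1+\tau T)+(r+\gamma)rT_1.$$
The first bound gives $\tau T\to0$. The second then proves the error estimate, and (1) gives the last assertion. □

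## 5 Attainable upper curves

The ideal symbol is $e^{-izw}$, which shifts the packet by exactly $z$. It is periodic only when $z\in b\mathbb Z$. We restore periodicity by inserting one zero per period, halfway between the copies of $w=0$. The resulting functions are the classical extremals of the sharpened three-circles theorem [13], written on a strip.

**Lemma 8 (Fractional shifts).** *For every $b>0$ there is a symbol family of spacing $b$ with*
$$z-\Delta(2/b)\le v(z)\le z.$$
*Moreover, $v(z)=z$ when $z\in b\mathbb Z$.*

*Proof.* Choose $c\in[0,1/2)$ such that $z/b+2c$ is an integer. Put $x_j=j\pi/b$ and
$$\chi_c(w)=\frac{\sinh\pi(w-ic)}{\sinh\pi(w+ic)},\qquad f_z(w)=e^{-izw}\prod_{j=1,3,5,\dots}\chi_c(w-x_j)\chi_c(w+x_j),$$
with $\chi_0=1$.

The function $\chi_c$ has no pole in $\overline\Sigma$ and has modulus one on both edges. It tends exponentially to $e^{\mp2\pi ic}$ as $\operatorname{Re}w\to\pm\infty$. The paired product therefore converges locally uniformly.

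Replacing $w$ by $w+2\pi/b$ multiplies the product by $e^{-4\pi ic}$, by telescoping. It multiplies the exponential by $e^{-2\pi iz/b}$. Hence $f_z$ is periodic, and so bounded on $\overline\Sigma$. On the edges,
$$|f_z(x)|=1,\qquad|f_z(x+i/2)|^2=e^z.$$
This gives (S1), and (S2) follows from $\mathbb Ee^{-Z}=1$.

For real $x\neq0$ we have $\chi_c(x)\chi_c(-x)=1$ and
$$\frac{\chi_c'(x)}{\chi_c(x)}=\frac{2\pi i\sin2\pi c}{\cosh2\pi x-\cos2\pi c}.$$
The logarithmic derivative of the product is holomorphic and bounded on $|w|\le\pi/(2b)$, uniformly in $c$. Taylor's formula gives (S3) near zero, with
$$v(z)=z-\sum_{j=1,3,5,\dots}\frac{4\pi\sin2\pi c}{\cosh(2\pi^2j/b)-\cos2\pi c}.$$
Away from zero, (S3) follows from (S1).

Finally, Cauchy–Schwarz gives $\sin\theta\sinh y+\cos\theta\le\cosh y$. Each summand thus lies between $0$ and $4\pi/\sinh(2\pi^2j/b)$. □

For weak binary signals, the loss in Lemma 8 is of first order in $a$, whereas $D$ is of second order. Theorem 3(ii) needs symbols whose first-order losses have opposite signs for the two observations.

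*Proof of Theorem 3.* **(i) A coherent counter.** Put $\lambda=e^{a-b_\epsilon}\in(q/p,1)$ and
$$f_a(w)=1-\lambda+\lambda e^{-ibw},\qquad f_{-a}(w)=e^{ibw}.$$
These use the acceptance probabilities of the counter in [1, Section 6] as amplitudes. Conditions (S1) and (S3) hold, with speed $b(p\lambda-q)$. Condition (S2) holds if
$$q(1-\lambda+\lambda e^{b/2})^2+pe^{-b}\le1.$$
At $b=b_\epsilon$, strict convexity of the square makes the left side smaller than
$$q(1-\lambda+\lambda e^{b_\epsilon})+pe^{-b_\epsilon}=1.$$
Keeping $\lambda$ fixed, we may therefore take some $b>b_\epsilon$. The speed then exceeds $D/(1+\epsilon)$. Proposition 7 gives $\overline M(\epsilon)\le2/b<2/b_\epsilon$.

**(ii) Balanced symbols.** Lemma 8 with $b=a$ gives $\overline M(\epsilon)\le2/a$, so we may assume $a\le1$. Let $b\le1$. Let $\mathcal J$ be the union of the intervals $[x_j-1,x_j+1]$ over all odd integers $j$. It has density $\vartheta=b/\pi$.

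Write $w=x+iy$. Let $H_0$ be the bounded harmonic function on $\Sigma$ with boundary values $\mathbf 1_{\mathcal J}$ on the lower edge and zero on the upper edge. Define $H_1$ with the edges exchanged. Their horizontal means are $\vartheta(1-2y)$ and $2\vartheta y$. Put
$$\Lambda=\log\left(qe^{a(1-1/\vartheta)}+pe^{-a(1-1/\vartheta)}\right)=\log\frac{\cosh\big(a(1/\vartheta-1/2)\big)}{\cosh(a/2)}.$$
Then $0\le\Lambda\le a^2/(2\vartheta^2)$. For $z=\pm a$ define
$$U_z=z\left(y-\frac{H_1}{2\vartheta}\right)-\frac\Lambda2(H_0+H_1).$$
The horizontal mean of $U_z$ does not depend on $y$. By the Cauchy–Riemann equations, its harmonic conjugate is periodic. So $U_z=\log|f_z|$ for a bounded periodic holomorphic function $f_z$.

On the lower edge, $U_z=-(\Lambda/2)\mathbf 1_{\mathcal J}\le0$, which gives (S1). On the upper edge, $|f_z|^2$ equals $e^z$ off $\mathcal J$ and $e^{z(1-1/\vartheta)-\Lambda}$ on $\mathcal J$. Thus (S2) holds with equality.

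Near the origin, $U_z$ vanishes on the real axis and extends by reflection. Normalizing $f_z(0)=1$ gives (S3), with $v(z)=\partial_yU_z(0)$.

The Poisson kernels of the two edges are $\sin2\pi y/(\cosh2\pi x\mp\cos2\pi y)$. The distance from zero to $\mathcal J$ is $\pi/b-1$. Hence, for $i=0,1$,
$$0\le\partial_yH_i(0)\le\int_{\mathcal J}\frac{2\pi\,dx}{\cosh2\pi x-1}\le C_2e^{-2\pi^2/b}.$$
Since $D=a\tanh(a/2)\ge a^2/3$, the speed satisfies
$$V=D\left(1-\frac{\partial_yH_1(0)}{2\vartheta}\right)-\frac\Lambda2\,\partial_y(H_0+H_1)(0)\ge D\left(1-C_3b^{-2}e^{-2\pi^2/b}\right).$$
Both constants are absolute.

Let $2/b$ equal the right side of the bound in (ii). For a sufficiently large absolute $C$, we have $b\le1$ and $C_3b^{-2}e^{-2\pi^2/b}\le\epsilon/2$. Then $D/V<1+\epsilon$, and Proposition 7 applies. □

## 6 The matched dimension coefficient

*Proof of Theorem 1.* Write $M_*=\min\{2/a,\pi^{-2}\log(1/\epsilon)\}$. The bound $\overline M(\epsilon)\le2/a$ and Theorem 3(ii) give $\overline M(\epsilon)\le(1+o(1))M_*$, uniformly in $\eta$.

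For the converse, factor $\varphi(\xi)-1=(e^{ia\xi}-1)(p-qe^{-ia\xi})$. By (3),
$$\frac D{\hat k(\xi)}=\frac{(p-q)e^{-ia\xi/2}}{p-qe^{-ia\xi}}\cdot\frac{a\xi/2}{\sin(a\xi/2)}\cdot\frac{\sinh\pi\xi}{\pi\xi}.$$
The first factor is the Fourier transform of a shifted geometric probability law, so it does not increase $L^1$ norms.

Fix $\delta\in(0,1)$ and take $\Omega=(1-\delta)\pi M_*$. Then $a\Omega/2\le(1-\delta)\pi$. On $[-\Omega,\Omega]$, the second factor and $\Omega$ times its derivative are bounded in terms of $\delta$ alone. The third factor and its derivative are at most $\pi e^{\pi\Omega}$ in absolute value. By (9),
$$\epsilon N(\Omega)\le C_\delta\,\epsilon(1+\Omega)e^{\pi\Omega}\le C_\delta\,\epsilon^\delta\big(1+\log(1/\epsilon)\big).$$
This tends to zero uniformly in $\eta$. Lemma 5 now gives
$$\liminf_{\epsilon\downarrow0}\ \inf_\eta\frac{\underline M(\epsilon)}{M_*}\ge(1-\delta)(1-\delta^2).$$
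Let $\delta\downarrow0$. □

*Proof of Theorem 2.* **Parts (i) and (ii).** Apply Lemma 8 and Proposition 7 with $b=2/M$. The controllers meet tolerance $\epsilon$ when $\Delta(M)<D\epsilon/(1+\epsilon)$. The asymptotics of $\Delta$ complete (i). Lemma 6 then gives (ii).

**Part (iii).** The hypothesis implies $\varphi(\xi)\ne1$ for $\xi\ne0$, since the solutions of $\varphi=1$ form a group. Thus $D/\hat k$ is $C^1$. Using $|\varphi'|\le\mathbb E|Z|$ in (3) and (9) gives $N(\Omega)\le e^{(\pi+o(1))\Omega}$.

Apply Lemma 5 with $\Omega=(1-\delta)\pi^{-1}\log(1/\epsilon)$. Let $\epsilon\downarrow0$ and then $\delta\downarrow0$. Part (i) supplies the matching upper bound.

**Part (iv).** Lemma 8 with $b=h$ gives speed $D$, so $\overline M(\epsilon)\le2/h$ for every $\epsilon>0$. By maximality of $h$, $\hat k$ has no zero in $(-2\pi/h,2\pi/h)$. In Lemma 5, fix $\Omega<2\pi/h$ and let $\epsilon\downarrow0$. Then let $\delta\downarrow0$ and $\Omega\uparrow2\pi/h$.

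**Rational channels.** If (iv) does not apply, $Z$ has two nonzero values $z_1,z_2$ with irrational ratio. Both are logarithms of positive rationals. Baker's theorem [14, Theorem 3.1] gives a constant $C$ such that
$$|n_1z_2-n_2z_1|\ge\big(2+|n_1|+|n_2|\big)^{-C}$$
for all nonzero integer pairs.

Let $\xi\ge1$ and $\kappa=|1-\varphi(\xi)|$. Taking real parts shows that $\xi z_i=2\pi n_i+O(\sqrt\kappa)$ for some integers $n_i=O(\xi)$. If both integers vanish, $\kappa$ is bounded below by a positive constant. Otherwise $n_1z_2-n_2z_1=O(\sqrt\kappa)$, so $\kappa\ge c\,\xi^{-2C}$ with $c>0$. Hence (iii) applies. □

## 7 Scope and open questions

The results determine the dimension coefficient for small tolerances. Its exact value at a fixed $\epsilon$ is open, as is the equality $\underline M(\epsilon)=\overline M(\epsilon)$. Proposition 7 suggests a candidate: maximize the speed over all symbol families of a given spacing. We do not prove that this candidate is optimal.

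For nonlattice channels outside Theorem 2(iii), Lemma 5 shows that the coefficient diverges as $\epsilon\downarrow0$, and Theorem 2(i) bounds its growth. The exact rate is not identified.

The constructions assume exact operations and a memory that stays coherent for order $L$ updates. Noise, gate complexity, asymmetric channels, and channels that vary with $r$ are not treated.
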